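# Sample-optimal tomography of quantum states with bounded extent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam and Dutt showed how to boost a weak agnostic learner for a class $\mathcal C$ into tomography of superpositions over $\mathcal C$ whose coefficients have $\ell_1$-norm (extent) at most $\xi$. Together with the recent algorithmic polynomial Freiman–Ruzsa theorem, this learns $n$-qubit states of stabilizer extent $\xi$ to trace distance $\varepsilon$ from $\mathrm{poly}(n,\xi,1/\varepsilon)$ copies. The known lower bound is $\Omega(n+\xi^2)$.

We show that the right answer is $n\xi^2/\varepsilon^4$. We give a polynomial-time algorithm that uses $O(n\xi^2/\varepsilon^4)+\mathrm{poly}(\xi/\varepsilon)$ copies, and we prove a lower bound of $\Omega(n\xi^2/\varepsilon^4)$. If running time is unrestricted, neither the additive term nor the weak learner is needed: for every finite class, $O(s\,\xi^2\varepsilon^{-4}\log(2\xi/\varepsilon))$ copies suffice, where $s$ is a spectral parameter of the class. We have $s=O(n)$ for stabilizer states and $s=O(n^{d-1})$ for degree-$d$ phase states, and both resulting bounds are tight up to the logarithm. The common idea is that many rounds of boosting can share one set of copies.

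## 1 Introduction

***Quantum motivation.*** A state with a stabilizer decomposition $\psi=\sum_i c_i\phi_i$ can be simulated classically at a cost governed by $\sum_i|c_i|$ [BBC+19]. It is now known that the same quantity controls learnability. Arunachalam and Dutt [AD26] reduced tomography of such states to weak agnostic learning of stabilizer states, and Arunachalam, Dutt, Grewal and Gupte [ADGG26] supplied a polynomial-time weak learner. The resulting protocol is expensive in copies. Its weak learner inherits the exponents of the polynomial Freiman–Ruzsa (PFR) theorem, and the reduction calls that learner polynomially many times, each time on new copies. This leaves a basic question.

> *How many copies does it take to learn a state of bounded extent, and can an efficient algorithm achieve that number?*

***Classical motivation.*** A classical boosting algorithm draws one sample and reuses it in every round. The obvious quantum analogue fails, because the weak learner measures its input. However, each round only has to learn one small component of the state, so one may hope to pay only for the copies found in that component. We give two ways of doing this.

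### 1.1 Main results

Let $\mathcal C$ be a class of $n$-qubit pure states. Following [AD26], $\mathcal C(\xi)$ denotes the set of unit vectors $\sum_i c_i\phi_i$ with $\phi_i\in\mathcal C$ and $\sum_i|c_i|\le\xi$. We write $\mathcal F_{\mathcal C}(\psi)=\sup_{\phi\in\mathcal C}|\langle\phi|\psi\rangle|^2$, and $\mathsf{Stab}$ for the class of stabilizer states. Protocols succeed with probability at least $2/3$ unless stated otherwise.

**Theorem 1.1.** *Let $\xi\ge1$ and $\varepsilon\in(0,1)$.*

1. *There is a $\mathrm{poly}(n,\xi,1/\varepsilon)$-time algorithm that takes*
$$O(n\xi^2/\varepsilon^4)+\mathrm{poly}(\xi/\varepsilon)$$
*copies of an arbitrary pure state $\psi$ and outputs a superposition $\widehat\psi$ of $\mathrm{poly}(\xi/\varepsilon)$ stabilizer states with $|\langle\widehat\psi|\psi\rangle|^2\ge\mathcal F_{\mathsf{Stab}(\xi)}(\psi)-\varepsilon^2$. In particular, it learns every $\psi\in\mathsf{Stab}(\xi)$ to trace distance $\varepsilon$.*
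2. *With unrestricted running time, $O(n\xi^2\varepsilon^{-4}\log(2\xi/\varepsilon))$ copies suffice to learn every $\psi\in\mathsf{Stab}(\xi)$ to trace distance $\varepsilon$.*
3. *If $\xi\ge2$, $\varepsilon\le1/10$ and $\xi/\varepsilon\le2^{n/4}$, then this task requires $\Omega(n\xi^2/\varepsilon^4)$ copies.*

The additive term in item 1 does not depend on $n$, and it is the only place where the PFR exponents affect the number of copies. Hence there is an absolute constant $c>0$ such that, in the range of item 3, the polynomial-time algorithm is optimal up to a constant factor whenever $\xi/\varepsilon\le n^c$.

Item 1 comes from a general reduction (Theorem 3.2) that contains the decomposition theorem of [AD26] as a special case. Item 2 comes from a second general theorem, which assumes no learner at all. Say that a finite class $\mathcal C$ has *frame order* $s$, for an integer $s\ge1$, if
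$$\sum_{\phi\in\mathcal C}(|\phi\rangle\langle\phi|)^{\otimes s}\preceq 2^s\,\mathbb I. \tag{1}$$
This holds for every $s\ge\log_2|\mathcal C|$, and often for much smaller $s$.

**Theorem 1.2.** *If $\mathcal C$ has frame order $s$, then every $\psi\in\mathcal C(\xi)$ can be learned to trace distance $\varepsilon$ from*
$$O\big(s\,\xi^2\varepsilon^{-4}\log(2\xi/\varepsilon)\big)$$
*copies. The output is a superposition of $O(\xi^2/\varepsilon^2)$ members of $\mathcal C$.*

For degree-$d$ phase states, this determines the copy complexity to be $n^{d-1}\xi^2/\varepsilon^4$ up to the logarithm (Corollary 5.6).

**Prior work.** Stabilizer decompositions were learned in [AD25] using a state-preparation unitary. The reduction of [AD26] needs only copies. Its copy complexity is that of the weak learner *multiplied* by a polynomial overhead. Combined with [ADGG26], it gives $\mathrm{poly}(n,\xi,1/\varepsilon)$ copies and time, which is the best previous guarantee we know of for an efficient algorithm; see the survey [BCDG26]. The later results on stabilizer rank [Dut26, SL26] use this guarantee as a black box.

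The lower bound $\Omega(n+\xi^2)$, for constant error, is also from [AD26]. Without a time bound, sparsification [BBC+19] and state discrimination over a net [HW12] give $\widetilde O(\xi^2\varepsilon^{-4}\log|\mathcal C|)$ copies. For stabilizer states this is $\widetilde O(n^2\xi^2/\varepsilon^4)$. For a single degree-$d$ phase state, the bound $\Theta(n^{d-1})$ is due to [ABDY23].

### 1.2 Technical overview

**Finding a component before reading it.** We divide a round of boosting into two stages. The first finds a projector that isolates a heavy component of the residual. The second reads off a description of that component. We measure the projector on a shared pool of copies, and only those that pass are consumed. The others are left close to the next residual, so they can be used again. Residuals are defined by ridge regression, and the number of rounds is bounded by an energy argument, both as in [AD26].

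**Finding is cheap for stabilizer states.** Suppose that the stabilizer fidelity is at least $\tau$. From $\mathrm{poly}(1/\tau)$ copies we find, with probability $\mathrm{poly}(\tau)$, a Clifford unitary and a postselection after which the state is nearly a product. One factor has $\mathrm{poly}(1/\tau)$ qubits, and the other is an unknown stabilizer state. The overlap with the best stabilizer state is preserved exactly. We run the learner of [ADGG26] on the small factor only. Reading the large factor then takes $O(n)$ copies.

This step draws on several earlier ideas. Our sampling rule is a form of dependent random choice, related to the Balog–Szemerédi–Gowers test of [AD25] and the fibre sampler of [ADGG26]. Clifford compression appears in [GIKL23] for states of high stabilizer dimension, and postselection on sampled Paulis appears in [CGYZ25]. Implicit descriptions of stabilizer states are found in [CGGW26], from quantum queries and at quasipolynomial cost in $1/\tau$.

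**Charging damage to progress.** For Theorem 1.2 we apply noisy threshold measurements, in the spirit of [BO21], to a single pool. We measure damage by the expected number of copies that have left the state $\psi$. This is Pickl's counting method [Pic11], which was applied to shadow tomography in [COPW26]. Our key inequality bounds the damage from each test by a small multiple of the weight that the test is expected to discover. The total weight is bounded, so the total damage is small, however many components are found.

### 1.3 Discussion and open questions

1. *The additive term.* The polynomial in Theorem 1.1(1) has large degree, and the algorithm of Theorem 1.2 takes time proportional to $|\mathcal C|$. We do not know whether polynomial time and $\widetilde O(n\xi^2/\varepsilon^4)$ copies can be achieved together when $\xi/\varepsilon$ exceeds a small power of $n$.
2. *The logarithm.* Can it be removed from Theorem 1.2?
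3. *Other classes.* Do product states or matrix product states have an equally cheap first stage?

## 2 Preliminaries

Two unit vectors are *$\zeta$-close* if their Euclidean distance is at most $\zeta$ after adjusting a global phase. We often use the inequality
$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.$$
For a vector $r$ with $\|r\|\le1$, a *heralded copy* of $r$ is the state $r/\|r\|$ with probability $\|r\|^2$, and a failure flag otherwise.

### 2.1 Linear combinations and projections

**Fact 2.1** (see [GSLW19]). *Suppose we are given circuits preparing unit vectors $u_1,\dots,u_t$.*

1. *If their Gram matrix is at least $\lambda\mathbb I$, then the projector onto their span can be measured with $\mathrm{poly}(t,1/\lambda)$ controlled uses of the circuits and their inverses.*
2. *If $u=\sum_jc_ju_j$ has known norm, then $u/\|u\|$ can be prepared with $\mathrm{poly}(t,\|c\|_1/\|u\|)$ such uses.*

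These implementations have an error that can be reduced at polylogarithmic cost in time and at no cost in copies. We therefore treat them as exact.

### 2.2 Stabilizer states

Let $W_x$, for $x\in\mathbb F_2^{2n}$, be the Hermitian Pauli operators. For a pure state $\psi$ put
$$p(x)=2^{-n}\langle\psi|W_x|\psi\rangle^2,\qquad q(x)=\sum_yp(y)p(x+y).$$
Both are probability distributions bounded pointwise by $2^{-n}$. Bell difference sampling draws from $q$ using four copies [GNW21]. The *Lagrangian* of a stabilizer state $\phi$ is the $n$-dimensional subspace $L=\{x:W_x\phi=\pm\phi\}$.

**Fact 2.2** ([GNW21, GIKL24]; see [BCDG26, Eq. (8)]). *The quantity $\Gamma(\psi)=\mathbb E_{x\sim q}\langle\psi|W_x|\psi\rangle^2$ is the mean of an efficient $\pm1$-valued measurement on six copies. It satisfies*
$$\Gamma(\psi)^{1/6}\ge\mathcal F_{\mathsf{Stab}}(\psi)\ge(4\Gamma(\psi)-1)/3.$$

**Theorem 2.3** ([ADGG26]). *There are a constant $C$ and a $\mathrm{poly}(n,1/\tau)$-time algorithm that, given copies of a pure state $\psi$ with $\mathcal F_{\mathsf{Stab}}(\psi)\ge\tau$, outputs a stabilizer state whose fidelity with $\psi$ is at least $\tau^C$.*

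The next two lemmas are essentially from [GIKL24]. We prove the forms we need.

**Lemma 2.4.** *Let $\phi$ attain $\mathcal F=\mathcal F_{\mathsf{Stab}}(\psi)$, and let $L$ be its Lagrangian. Every hyperplane $H$ of $L$ satisfies $p(H)\ge\mathcal F^2/2$ and $p(L\setminus H)\ge\mathcal F^2/4$. Moreover, $\sum_{x\in L}2^np(x)q(x)\ge\mathcal F^6$.*

*Proof.* After a Clifford unitary we may assume $\phi=|0^n\rangle$, so that $L$ consists of the operators $Z^z$ for $z\in\mathbb F_2^n$. Let $a_u=|\langle u|\psi\rangle|^2$. Fourier inversion gives
$$A(u):=\sum_zp(Z^z)(-1)^{u\cdot z}=\sum_va_va_{v+u}\ge0,\qquad A(0)\ge a_0^2=\mathcal F^2.$$
For $H=u^\perp$ with $u\neq0$, we get $p(H)=(A(0)+A(u))/2\ge\mathcal F^2/2$ and
$$p(L\setminus H)=\tfrac14\sum_v(a_v-a_{v+u})^2\ge\tfrac12(a_0-a_u)^2.$$
One of the four stabilizer states $(|0^n\rangle+i^j|u\rangle)/\sqrt2$ has fidelity at least $(a_0+a_u+\sqrt{2a_0a_u})/2$ with $\psi$. This is at most $a_0$, so $a_u\le(2-\sqrt3)a_0$ and $p(L\setminus H)\ge\mathcal F^2/4$. Finally,
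$$\sum_{x\in L}2^np(x)q(x)\ge2^n\sum_{x,y\in L}p(x)p(y)p(x+y)=\sum_uA(u)^3\ge\mathcal F^6.\qquad\square$$

**Lemma 2.5.** *If a pure state $\psi$ has fidelity at least $0.99$ with a stabilizer state $\phi$, then $\phi$ can be identified with probability $1-\delta$, in polynomial time, from $O(n+\log(1/\delta))$ copies.*

*Proof.* Distinct stabilizer states have fidelity at most $1/2$, so $\phi$ is the maximizer. By Lemma 2.4, $q(L\setminus H)\ge2p(H)p(L\setminus H)\ge1/5$ for every hyperplane $H$ of $L$. Draw $M=\lceil5(n+\ln(3/\delta))\rceil$ samples from $q$. By a union bound over hyperplanes, those that lie in $L$ span it, except with probability $\delta/3$.

For $x\in L$ we have $\langle\psi|W_x|\psi\rangle^2\ge0.96$. For $x\notin L$ this quantity is at most $0.04$, since $W_x$ anticommutes with a member of $L$. A Bell measurement measures all the operators $W_x\otimes W_x$ at once, so $O(\log(M/\delta))$ of them classify all the samples. Now measure $O(\log(1/\delta))$ copies in the joint eigenbasis of $L$ and take the majority outcome. $\square$

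## 3 Algorithmic decomposition with recycled copies

**Definition 3.1 (Two-stage learner).** Let $\tau,\eta,\delta\in(0,1)$, and put $\zeta=\eta^{3/2}/1000$. A *two-stage learner* for $\mathcal C$ with threshold $\tau$, gain $\eta$, costs $(S,K)$ and error $\delta$ is a pair of algorithms $\mathsf{Find}$ and $\mathsf{Read}$. Given $S$ heralded copies of any vector $r$ with $\|r\|\le1$, with probability $1-\delta$ one of the following holds.

- **(a)** $\mathsf{Find}$ outputs "none", and $|\langle\phi|r\rangle|^2<\tau$ for all $\phi\in\mathcal C$.
- **(b)** $\mathsf{Find}$ outputs a circuit measuring a projector $F$ with $\|Fr\|^2\ge\eta$, and there is a unit vector $w$ with two properties. First, $Fr/\|Fr\|$ is $\zeta$-close to $w$. Second, given the output of $\mathsf{Find}$ and $K$ copies of any unit vector in the range of $F$ that is $1/100$-close to $w$, $\mathsf{Read}$ returns $w$ with probability $1-\delta$.

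The vector $w$ is returned as a linear combination of members of $\mathcal C$, together with a preparation circuit.

**Theorem 3.2.** *Given a two-stage learner, there is an algorithm that takes*
$$O\big((S+K)/\eta\big)+\mathrm{poly}\big(1/\eta,1/\tau,\log(1/\delta)\big)$$
*copies of any pure state $\psi$ and outputs a linear combination $\widehat f$ of $O(1/\eta)$ outputs of $\mathsf{Read}$. With probability $1-O(\delta/\eta)$, its coefficients have modulus at most $2/\zeta$ and the following hold.*

1. *For a suitable global phase of $\psi$, every $\phi\in\mathcal C$ satisfies $|\langle\phi|\psi-\widehat f\rangle|^2\le4\tau$.*
2. *Let $\widehat\psi=\widehat f/\|\widehat f\|$ if $\|\widehat f\|\ge\sqrt\tau$, and $\widehat\psi=|0^n\rangle$ otherwise. For every $\xi\ge1$,*
$$|\langle\widehat\psi|\psi\rangle|^2\ge\mathcal F_{\mathcal C(\xi)}(\psi)-6\xi\sqrt\tau.$$

*The running time is polynomial in $n$, $1/\eta$, $1/\tau$, $\log(1/\delta)$ and the running times of $\mathsf{Find}$ and $\mathsf{Read}$.*

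Collecting the input for a single call to $\mathsf{Read}$ can already take $K/\eta$ copies. The theorem pays for all calls at that price.

### 3.1 Structure learning

Let $\mathcal H$ be the $n$-qubit space and let $\kappa=\lfloor2/\eta\rfloor+1$. We work in $\mathcal H\oplus\mathbb C^\kappa$, where the second summand has basis $e_1,\dots,e_\kappa$. Operators on $\mathcal H$ are extended by zero, and $E$ is the projector onto $\mathcal H$.

Once $w_1,\dots,w_t$ are known, put $\widetilde w_j=w_j+\zeta e_j$. Let $\Pi_t$ project onto the span of $\widetilde w_1,\dots,\widetilde w_t$, and let $r_t=(\mathbb I-\Pi_t)\psi$, with $\Pi_0=0$. The Gram matrix of the $\widetilde w_j$ is at least $\zeta^2\mathbb I$, so $\Pi_t$ can be measured efficiently by Fact 2.1. The operator $E\Pi_tE$ is the ridge projector of [AD26] with parameter $\zeta^2$.

> **Algorithm 1.** Set aside a pool of $N=\Theta((K+\log(1/\delta))/\eta)$ copies of $\psi$. For $t=1,\dots,\kappa$:
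>
> 1. Measure $\Pi_{t-1}$ and then $E$ on $S$ fresh copies, producing $S$ heralded copies of $Er_{t-1}$. Run $\mathsf{Find}$ on them. Stop if it says "none". Otherwise call its projector $F_t$.
> 2. Measure $F_t$ on every copy in the pool. Remove those that pass, and run $\mathsf{Read}$ on $K$ of them to obtain $w_t$.
> 3. Measure $\Pi_t$ on every remaining copy, and discard those that pass.

**Lemma 3.3.** *With probability $1-O(\delta/\eta)$, Algorithm 1 completes some number $t<\kappa$ of rounds and then stops, and $|\langle\phi|r_t\rangle|^2<\tau$ for all $\phi\in\mathcal C$.*

*Proof.* Consider the ideal process in which each output of $\mathsf{Read}$ is replaced by the vector $w$ from Definition 3.1(b). It agrees with the real process until $\mathsf{Read}$ first errs or has too few copies. In the ideal process, the sequence $(F_t,w_t)$ is independent of the pool. Except with probability $\kappa\delta$, every call to $\mathsf{Find}$ satisfies (a) or (b). Fix such a sequence.

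*Number of rounds.* Let $x_t=F_tr_{t-1}$. Then $\langle x_t|r_{t-1}\rangle/\|x_t\|=\|x_t\|\ge\sqrt\eta$. Since $r_{t-1}\perp e_t$, we have
$$|\langle\widetilde w_t|r_{t-1}\rangle|=|\langle w_t|r_{t-1}\rangle|\ge\sqrt\eta-\zeta.$$
As $r_t=(\mathbb I-\Pi_t)r_{t-1}$, it follows that
$$\|r_{t-1}\|^2-\|r_t\|^2\ge\frac{(\sqrt\eta-\zeta)^2}{1+\zeta^2}\ge\frac\eta2.$$
So at most $2/\eta$ rounds are completed before $\mathsf{Find}$ says "none".

*The pool tracks the residual.* After round $t$, each original pool copy is an independent heralded copy of $z_t$, where
$$z_0=\psi,\qquad z_t=(\mathbb I-\Pi_t)(\mathbb I-F_t)z_{t-1}.$$
Subtracting $r_t=(\mathbb I-\Pi_t)r_{t-1}$ gives
$$z_t-r_t=(\mathbb I-\Pi_t)(\mathbb I-F_t)(z_{t-1}-r_{t-1})-(\mathbb I-\Pi_t)x_t.$$
The vector $x_t/\|x_t\|$ is $\zeta$-close to $w_t$, and $(\mathbb I-\Pi_t)w_t=-\zeta(\mathbb I-\Pi_t)e_t$. The last term therefore has norm at most $2\zeta$. By induction,
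$$\|z_t-r_t\|\le2t\zeta\le\sqrt\eta/250.$$

*Reading succeeds.* We now have $\|F_tz_{t-1}-x_t\|\le\|x_t\|/250$. Thus each original pool copy is removed in step 2 of round $t$ with probability $\|F_tz_{t-1}\|^2\ge\eta/2$. Its state is then $F_tz_{t-1}/\|F_tz_{t-1}\|$, which is $1/100$-close to $w_t$. By a Chernoff bound, at least $K$ copies are removed except with probability $\delta$. In that case $\mathsf{Read}$ errs with probability at most $\delta$. A union bound over the rounds finishes the proof. $\square$

### 3.2 Parameter learning

*Proof of Theorem 3.2.* Run Algorithm 1, and let $t$ be as in Lemma 3.3. Put $G_{jk}=\langle w_j|w_k\rangle$ and $b_j=\langle w_j|\psi\rangle$. Then
$$\Pi_t\psi=\sum_ja_j\widetilde w_j,\qquad a=(G+\zeta^2\mathbb I)^{-1}b,\qquad\|a\|\le1/\zeta.$$
Let $f=E\Pi_t\psi=\sum_ja_jw_j$. By Lemma 3.3,
$$|\langle\phi|\psi-f\rangle|\le\sqrt\tau\quad\text{for all }\phi\in\mathcal C. \tag{2}$$

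Hadamard tests estimate the entries of $G$. Using one copy per trial, they also estimate
$$b_j\overline{b_k}=\langle w_j\otimes\psi|\,\mathsf{SWAP}\,|w_k\otimes\psi\rangle.$$
An estimate of $bb^\dagger$ with operator-norm error $\gamma$ determines $b$, up to phase, with error $O(\sqrt\gamma)$. To see this, take a nearest matrix of the form $\widehat b\widehat b^\dagger$ and use
$$\min_{|c|=1}\|\widehat b-cb\|^2\le\|\widehat b\widehat b^\dagger-bb^\dagger\|_1.$$
Since $\|(G+\zeta^2\mathbb I)^{-1}\|\le\zeta^{-2}$, we obtain $\widehat a$ with $\|\widehat a-a\|\le\tau/\kappa$ from $\mathrm{poly}(1/\eta,1/\tau,\log(1/\delta))$ copies, after absorbing the phase into $\psi$. Output $\widehat f=\sum_j\widehat a_jw_j$. Then $\|\widehat f-f\|\le\tau$, and item 1 follows from (2).

For item 2, let $\chi\in\mathcal C(\xi)$. It suffices to show that $|\langle\widehat\psi|\psi\rangle|\ge|\langle\chi|\psi\rangle|-3\xi\sqrt\tau$, and we may assume that the right side is positive. By (2),
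$$\|f\|\ge|\langle\chi|f\rangle|\ge|\langle\chi|\psi\rangle|-\xi\sqrt\tau\ge2\sqrt\tau.$$
Hence $\|\widehat f\|\ge\sqrt\tau$, and $\widehat\psi$ is $\sqrt\tau$-close to $f/\|f\|$. Also $\langle\psi|f\rangle=\|\Pi_t\psi\|^2\ge\|f\|^2$. Therefore
$$|\langle\widehat\psi|\psi\rangle|\ge\|f\|-\sqrt\tau\ge|\langle\chi|\psi\rangle|-2\xi\sqrt\tau.\qquad\square$$

### 3.3 Weak learners as a special case

Suppose that members of $\mathcal C$ can be prepared efficiently, and that a weak learner achieves fidelity $\eta_0$ whenever the optimum is at least $\tau$. If $|\langle\phi|r\rangle|^2\ge\tau$ for some $\phi\in\mathcal C$, then $\|r\|^2\ge\tau$. On copies of $r/\|r\|$, the weak learner then finds $\phi'$ with $|\langle\phi'|r\rangle|^2\ge\tau\eta_0$.

Let $\mathsf{Find}$ repeat this $O(\log(1/\delta))$ times within a fixed budget, estimating each squared overlap to error $\tau\eta_0/4$. It outputs $F=|\phi'\rangle\langle\phi'|$ if some estimate reaches $3\tau\eta_0/4$, and "none" otherwise. This is a two-stage learner with $K=0$ and gain $\tau\eta_0/2$. So Theorem 3.2 includes the reduction of [AD26]. With Theorem 2.3 and $\xi=1$, it gives the improper learner of [ADGG26] in the following form.

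**Corollary 3.4.** *There is a $\mathrm{poly}(k,1/\gamma)$-time algorithm that always outputs a $k$-qubit unit vector $\chi$, given as a combination of $\mathrm{poly}(1/\gamma)$ stabilizer states with a preparation circuit. On copies of a pure state $v$, it achieves $|\langle\chi|v\rangle|^2\ge\mathcal F_{\mathsf{Stab}}(v)-\gamma$ with probability $0.9$.*

*Proof.* Apply Theorem 3.2 with $\tau=\gamma^2/36$. Inner products of stabilizer states are efficiently computable, so we can check the coefficient bound and the condition $\|\widehat f\|\ge\sqrt\tau$. If both hold, Fact 2.1 gives a circuit for $\widehat\psi$. In all other cases output $|0^k\rangle$. $\square$

## 4 Tomography without a weak learner

In this section we prove Theorem 1.2. The algorithm runs in phases, each of which enlarges a known subspace. We first state the guarantee for one phase.

**Lemma 4.1.** *Let $\mathcal C$ have frame order $s$, let $\psi\in\mathcal C(\xi)$, and let $1/\tau$ be a positive integer. Let $P_0$ be a known projector, and put $\rho_0=\|(\mathbb I-P_0)\psi\|^2$. Using $O(s\tau^{-1}\log(2/\tau))$ copies, one can adjoin members of $\mathcal C$ to the range of $P_0$ so that the resulting projector $P$ satisfies*
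$$\mathbb E\|(\mathbb I-P)\psi\|^2\le\rho_0/4+7\xi\sqrt\tau,\qquad\mathbb E\,\mathrm{rank}(P-P_0)\le\rho_0/\tau+\tau.$$

### 4.1 One phase

Set
$$\theta=\lceil100s\ln(2/\tau)\rceil,\qquad N=\theta/\tau,\qquad R=3/\tau^2,\qquad\omega=e^{-\theta/5}.$$
Let $\alpha_j=0$ for $j\le s$, and $\alpha_j=\min\{1,e^{(j-2\theta)/10}\}$ for $j>s$. Put
$$g_j=\sin^2\alpha_j,\qquad h_j=1-\cos(\alpha_{j+1}-\alpha_j).$$
The sequence $g_j$ is nondecreasing, and $g_j\ge2/3$ for $j\ge2\theta$. We also have
$$g_j\le jg_j/\theta+\omega\mathbf 1[j\ge s],\qquad h_j\le g_j/100+\omega\mathbf 1[j=s]. \tag{3}$$
Indeed, $\alpha_j^2\le\omega$ for $j\le\theta$. This gives the first bound, and the second for $j\le s$. For $j>s$ we have $h_j\le(e^{1/10}-1)^2\alpha_j^2/2$ and $g_j\ge0.7\alpha_j^2$.

For a one-copy projector $A$, let $\mathsf n_A=\sum_{i=1}^NA^{(i)}$ be the observable counting the copies in its range. For a unit vector $e$, write $\mathsf n_e$ when $A=|e\rangle\langle e|$.

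> **Algorithm 2.** Start with $P=P_0$ and the pool $\psi^{\otimes N}$. Choose $t^*$ uniformly from $\{0,\dots,R|\mathcal C|-1\}$. Perform the following step $t^*$ times, and return $P$.
>
> Draw $\phi\in\mathcal C$ uniformly, and let $Q=\mathbb I-P$. Call $\phi$ *eligible* if $\|Q\phi\|^2\ge\tau$. If it is eligible, let $e=e_\phi=Q\phi/\|Q\phi\|$, and measure the pool with Kraus operators $\sin\alpha_{\mathsf n_e}$ (accept) and $\cos\alpha_{\mathsf n_e}$ (reject). On acceptance, replace $P$ by $P+|e\rangle\langle e|$.

### 4.2 Correctness

For the analysis, let the process run for all $R|\mathcal C|$ steps. Given the history, the pool is in a pure state $v$. We write $\langle\cdot\rangle$ for expectation in $v$. For a step that tests $e$, let $v_j$ be the component of $v$ on which $\mathsf n_e=j$, and put $\ell=\sum_{j\ge s}\|v_j\|^2$. If no test is made, put $\ell=0$.

The frame order enters only through the next claim.

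**Claim 4.2.** *The expected sum of $\omega\ell$ over all steps is at most $\tau$.*

*Proof.* We have
$$\mathbf 1[\mathsf n_e\ge s]\preceq\binom{\mathsf n_e}{s}=\sum_{I\subseteq[N],\,|I|=s}(|e\rangle\langle e|)^{\otimes I}.$$
Conjugating (1) by $Q^{\otimes s}$ gives $\sum_{\phi\text{ eligible}}(|e_\phi\rangle\langle e_\phi|)^{\otimes s}\preceq(2/\tau)^s\mathbb I$. So, for every history, the mean of $\ell$ over $\phi$ is at most $B/|\mathcal C|$, where
$$B=\binom Ns(2/\tau)^s\le(550/\tau^3)^s.$$
Here we used $\theta/s\le101/\tau$. Since $\omega\le(\tau/2)^{20s}$, we get $\omega RB\le\tau$. $\square$

Define the *damage* and the *progress* by
$$D=N-\langle\mathsf n_\psi\rangle,\qquad G=\langle\mathsf n_{P-P_0}\rangle+N\|(P-P_0)\psi\|^2.$$
Both are initially zero.

**Claim 4.3.** *Given the history and $\phi$, the changes in one step satisfy*
$$\mathbb E[\Delta D]\le\tfrac1{100}\mathbb E[\Delta G]+\omega N\ell.$$

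*Proof.* We may assume that $\phi$ is eligible. Write $\psi=be+\psi'$ with $\psi'\perp e$. The Kraus operators commute with $\mathsf n_{P-P_0}$, because $e$ is orthogonal to the range of $P$. Therefore
$$\mathbb E\big[\Delta\langle\mathsf n_{P-P_0}\rangle\big]=\sum_jjg_j\|v_j\|^2,\qquad\mathbb E[\Delta G]=\sum_jg_j(j+N|b|^2)\|v_j\|^2. \tag{4}$$

Averaged over its outcomes, the measurement multiplies $|v_j\rangle\langle v_{j'}|$ by $\cos(\alpha_j-\alpha_{j'})$. The operator $\mathsf n_\psi$ changes $\mathsf n_e$ by at most one, so
$$\mathbb E[\Delta D]=2\,\mathrm{Re}\sum_jh_j\langle v_{j+1}|\mathsf n_\psi|v_j\rangle.$$
The part of $\mathsf n_\psi$ that raises $\mathsf n_e$ is $b\sum_i(|e\rangle\langle\psi'|)^{(i)}$. By Cauchy–Schwarz,
$$
\begin{aligned}
2|\langle v_{j+1}|\mathsf n_\psi|v_j\rangle|
&\le2|b|\Big(\sum_i\|\langle e|^{(i)}v_{j+1}\|^2\Big)^{1/2}\Big(\sum_i\|\langle\psi'|^{(i)}v_j\|^2\Big)^{1/2}\\
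&\le2|b|\sqrt{j+1}\,\|v_{j+1}\|\,\sqrt N\,\|v_j\|\\
&\le(j+1)\|v_{j+1}\|^2+N|b|^2\|v_j\|^2.
\end{aligned}
$$
Multiply by $h_j$ and sum over $j$. The claim follows from (3), (4) and $g_j\le g_{j+1}$. $\square$

*Proof of Lemma 4.1.* Every Kraus operator commutes with $\mathsf n_{\mathbb I-P_0}$, so its mean stays equal to $N\rho_0$. Hence at every fixed time,
$$\mathbb E\langle\mathsf n_{P-P_0}\rangle\le N\rho_0,\qquad\mathbb EG\le2N\rho_0.$$
Claims 4.2 and 4.3 now give, at every fixed time and therefore also at time $t^*$,
$$\mathbb E[D/N]\le\rho_0/50+\tau. \tag{5}$$

A test accepts with probability $\sum_jg_j\|v_j\|^2$. By (3), (4) and Claim 4.2, the expected total number of acceptances is at most
$$N\rho_0/\theta+\tau=\rho_0/\tau+\tau\le2/\tau.$$
This proves the rank bound. Averaging over the $R|\mathcal C|$ steps also shows that, at time $t^*$,
$$\mathbb E\sum_{\phi\text{ eligible}}\big\langle\mathbf 1[\mathsf n_{e_\phi}\ge2\theta]\big\rangle\le\frac32\cdot\frac{2/\tau}{R}=\tau. \tag{6}$$

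From now on all quantities refer to time $t^*$. Let $\sigma$ be the average of the $N$ one-copy marginals of $v$, and define the seminorm $\|x\|_\sigma=\langle x|\sigma|x\rangle^{1/2}$.

Fix $\phi\in\mathcal C$. If it is ineligible, then $\|Q\phi\|_\sigma^2<\tau$. If it is eligible, then
$$\|Q\phi\|_\sigma^2\le\langle\mathsf n_{e_\phi}\rangle/N\le2\tau+\big\langle\mathbf 1[\mathsf n_{e_\phi}\ge2\theta]\big\rangle.$$
By (6), $\mathbb E\|Q\phi\|_\sigma^2\le3\tau$. Since $\psi\in\mathcal C(\xi)$, the triangle inequality gives
$$\mathbb E\|Q\psi\|_\sigma\le\xi\sqrt{3\tau}. \tag{7}$$

Put $\rho=\|Q\psi\|^2$ and $\mu=D/N=1-\|\psi\|_\sigma^2$. Write $Q\psi=\rho\psi+y$, where $y\perp\psi$ and $\|y\|^2\le\rho$. The state $\sigma$ has weight $\mu$ on $\psi^\perp$, so $\|y\|_\sigma\le\sqrt{\rho\mu}$. Thus
$$\rho-\mu\le\rho\sqrt{1-\mu}=\|\rho\psi\|_\sigma\le\|Q\psi\|_\sigma+(\rho+\mu)/2,$$
which rearranges to $\rho\le2\|Q\psi\|_\sigma+3\mu$. Taking expectations and using (5) and (7),
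$$\mathbb E\rho\le2\xi\sqrt{3\tau}+3\rho_0/50+3\tau\le\rho_0/4+7\xi\sqrt\tau.\qquad\square$$

### 4.3 Combining the phases

*Proof of Theorem 1.2.* Let $J=\lceil\log_2(40/\varepsilon^2)\rceil$. Starting from the zero projector, apply Lemma 4.1 for $j=0,\dots,J-1$, each time with a new pool and with $1/\tau_j=\lceil(28\cdot2^j\xi)^2\rceil$. The pool sizes grow geometrically, and their sum is $O(s\xi^2\varepsilon^{-4}\log(2\xi/\varepsilon))$.

Let $\rho_j$ be the weight of $\psi$ outside the subspace after $j$ phases. Then $\mathbb E\rho_{j+1}\le\mathbb E\rho_j/4+2^{-j}/4$, so $\mathbb E\rho_j\le2^{-j}$ by induction. The final projector $P$ has expected rank at most
$$\sum_j(2^{-j}/\tau_j+\tau_j)=O(\xi^2/\varepsilon^2).$$

By Markov's inequality, with probability $0.8$ we have both $\rho_J\le\varepsilon^2/4$ and $\mathrm{rank}\,P=O(\xi^2/\varepsilon^2)$. The state $P\psi/\|P\psi\|$ is then within trace distance $\varepsilon/2$ of $\psi$, and we can prepare it by postselecting fresh copies. Pure-state tomography in dimension $m$ takes $O(m/\varepsilon^2)$ copies [OW16]. So $O(\xi^2/\varepsilon^4)$ further copies learn this state to trace distance $\varepsilon/2$ with probability $0.9$. $\square$

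## 5 Applications

### 5.1 Learning states with low stabilizer extent

#### 5.1.1 Splitting off a stabilizer factor

The following lemma is the main ingredient of our two-stage learner. Its copy complexity is independent of $n$, and it does not use the PFR theorem.

**Lemma 5.1.** *Let $\tau,\vartheta\in(0,1)$. There is a polynomial-time procedure that uses $\mathrm{poly}(1/\tau)\log(2/\vartheta)$ copies of a pure state $\psi$. It outputs a Clifford unitary $U$, a division of the qubits into registers of sizes $k$, $m$ and $n-k-m$ with $k\le\mathrm{poly}(1/\tau)\log(2/\vartheta)$, and a string $b\in\{0,1\}^m$.*

*If $\mathcal F_{\mathsf{Stab}}(\psi)\ge\tau$, then with probability at least $\tau^7/4$ there are a $k$-qubit vector $v$ with $\|v\|\le1$ and stabilizer states $\phi_1,\phi_2$ such that*
$$\big\|(\mathbb I\otimes\langle b|\otimes\mathbb I)U\psi-v\otimes\phi_2\big\|\le\vartheta,\qquad|\langle\phi_1|v\rangle|^2=\mathcal F_{\mathsf{Stab}}(\psi).$$

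Set
$$\gamma=\frac{\tau^8}{32},\qquad\beta=\frac{\gamma\tau^2}8,\qquad J=\Big\lceil\frac{800}{\beta\tau^6}\Big\rceil,\qquad M=\Big\lceil\frac{10J+4\ln(10/\vartheta^2)}\beta\Big\rceil.$$

> **Algorithm 3.**
>
> 1. Draw a seed $x\sim q$.
> 2. Perform $M$ trials. In each, draw $z\sim q$, set $y=x+z$, and measure $W_y$ on $J$ copies. Keep $y$ with probability equal to the square of the empirical mean.
> 3. Let $Y$ be the span of the kept vectors. By symplectic Gram–Schmidt, find $k$, $m$ and a Clifford unitary $U$ that maps $Y$, up to signs, to the span of $X_1,Z_1,\dots,X_k,Z_k,Z_{k+1},\dots,Z_{k+m}$.
> 4. Apply $U$ to a fresh copy, and measure the middle register to obtain $b$.

We always have $k\le M$. Given the seed, a trial keeps $y$ with probability
$$\nu_x(y)=q(x+y)h(y),\qquad\text{where}\quad2^np(y)\le h(y)\le2^np(y)+1/J.$$
Let $\phi$ attain $\mathcal F_{\mathsf{Stab}}(\psi)\ge\tau$, and let $L$ be its Lagrangian. A coset $c$ of $L$ is *light* if $p(c)\le1/J$. At most $J$ cosets are not light. Call a seed $x\in L$ *good* if

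- **(G1)** $\nu_x(L\setminus H)\ge\beta$ for every hyperplane $H$ of $L$, and
- **(G2)** the light cosets have total $\nu_x$-mass at most $\beta/100$.

**Claim 5.2.** *The seed is good with probability at least $\tau^6/2$.*

*Proof.* Define a measure on $L$ by $\pi(x)=2^np(x)q(x)$. It is bounded pointwise by both $p$ and $q$, and $\pi(L)\ge\tau^6$ by Lemma 2.4. It therefore suffices to show that each condition fails on a set of $\pi$-measure at most $\tau^6/4$.

For (G1), let $B_x=\{y\in L:q(x+y)<\gamma2^{-n}\}$. Since $q$ is the self-convolution of $p$,
$$\sum_{x\in L}\pi(x)p(B_x)\le\sum_{x\in L}p(x)p(B_x)\le\sum_{z\in L}q(z)\mathbf 1[q(z)<\gamma2^{-n}]\le\gamma.$$
So $p(B_x)\le\tau^2/8$ outside a set of $\pi$-measure $8\gamma/\tau^2=\tau^6/4$. On $L\setminus B_x$ we have $\nu_x\ge\gamma p$. For such a seed, Lemma 2.4 gives $\nu_x(L\setminus H)\ge\gamma(\tau^2/4-\tau^2/8)=\beta$ for every $H$.

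For (G2), let $c$ be a light coset. Using $\pi\le2^{-n}$,
$$\sum_{x\in L}\pi(x)\nu_x(c)\le2^{-n}\sum_{y\in c}h(y)\sum_{x\in L}q(x+y)\le\big(p(c)+1/J\big)q(c)\le\frac{2q(c)}J.$$
Sum over the light cosets. By Markov's inequality, (G2) fails on a set of $\pi$-measure at most $200/(J\beta)\le\tau^6/4$. $\square$

*Proof of Lemma 5.1.* Fix a good seed. For the analysis, choose Clifford coordinates in which $\phi=|0^n\rangle$. The cosets of $L$ are then indexed by $X$-parts in $\mathbb F_2^n$. Let $V\le\mathbb F_2^n$ be the space of $X$-parts of $Y$, and let $Y_0=\{z:Z^z\in Y\}$. Below, $\perp$ refers to the dot product on $\mathbb F_2^n$. We first show that, with probability at least $1/2$,
$$V\cap Y_0^\perp=\{0\},\qquad\sum_{u\in(V+Y_0^\perp)\setminus V}|\langle u|\psi\rangle|^2\le\vartheta^2. \tag{8}$$

Call a trial *outer* if it keeps a vector outside $L$, and *inner* otherwise. A trial is inner with some probability $\mu\ge\beta$. By Chebyshev's inequality, at least $\mu M/2$ trials are inner with probability $0.9$. By (G2) and Markov's inequality, at most $\beta M/10$ outer trials land in light cosets with probability $0.9$.

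Condition on the positions and values of the outer trials, and assume that both events hold. This fixes $V$, and
$$\dim V\le J+\beta M/10\le\beta M/5,\qquad\text{so}\qquad|V|\le e^{\beta M/4}.$$
The inner trials remain independent. Fix $u\ne0$. By (G1), each inner trial keeps some $Z^z$ with $u\cdot z=1$ with probability at least $\beta/\mu$. Hence $\Pr[u\in Y_0^\perp]\le e^{-\beta M/2}$.

By a union bound over $V$, the first part of (8) fails with probability at most $e^{-\beta M/4}\le\vartheta^2/10$. For the same reason, each $u\notin V$ lies in $V+Y_0^\perp$ with probability at most $\vartheta^2/10$. By Markov's inequality, the second part of (8) fails with probability at most $0.1$. Altogether (8) holds with probability at least $0.6$.

Now assume (8). Consider the radical of $Y$, meaning the elements of $Y$ that commute with all of $Y$. Such an element has its $X$-part in $V\cap Y_0^\perp=\{0\}$. So the radical is
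$$\mathrm{Rad}=\{Z^z:z\in Y_0\cap V^\perp\}.$$
We have $(Y_0\cap V^\perp)^\perp=Y_0^\perp\oplus V$, so $m=\dim\mathrm{Rad}=\dim Y_0-\dim V$. Also $2k+m=\dim Y=\dim Y_0+\dim V$. It follows that $k=\dim V$.

The space $\mathcal K=\mathrm{span}\{|u\rangle:u\in V\}$ is a stabilizer code. Its group $\{Z^z:z\in V^\perp\}$ has $n-k$ independent generators, commutes with $Y$, and contains $\mathrm{Rad}$. After conjugation by $U$, this group acts trivially on the first register and contains $Z_{k+1},\dots,Z_{k+m}$ up to signs. Therefore
$$U\mathcal K=(\mathbb C^2)^{\otimes k}\otimes|b^*\rangle\otimes\phi_2$$
for a string $b^*$ and a stabilizer state $\phi_2$.

Let $\psi_{\mathcal K}$ be the projection of $\psi$ onto $\mathcal K$, and define $v$ by $U\psi_{\mathcal K}=v\otimes|b^*\rangle\otimes\phi_2$. Since $\phi\in\mathcal K$, we have $U\phi=\phi_1\otimes|b^*\rangle\otimes\phi_2$ for a stabilizer state $\phi_1$. Then $\langle\phi_1|v\rangle=\langle\phi|\psi\rangle$.

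Finally, $U^\dagger(\mathbb I\otimes|b^*\rangle\langle b^*|\otimes\mathbb I)U$ projects onto the joint $+1$ eigenspace of $\mathrm{Rad}$. This eigenspace is spanned by the $|u\rangle$ with $u\in V+Y_0^\perp$. By (8), the projection of $\psi$ onto it is within $\vartheta$ of $\psi_{\mathcal K}$. The eigenspace contains $\phi$, so step 4 returns $b=b^*$ with probability at least $\tau$. The overall success probability is at least $(\tau^6/2)\cdot(1/2)\cdot\tau$. $\square$

#### 5.1.2 Learning algorithm

**Theorem 5.3.** *For all $\tau,\delta\in(0,1)$, stabilizer states have a polynomial-time two-stage learner with threshold $\tau$, error $\delta$, and*
$$\eta=\tau/4,\qquad S=\mathrm{poly}(1/\tau,\log(1/\delta)),\qquad K=O(n+\log(1/\delta)).$$

*Proof.* Let $\vartheta=(\tau/2)^{C'}$ for a sufficiently large constant $C'$. One *attempt* of $\mathsf{Find}$ consists of the following steps.

1. Run Algorithm 3 on copies of $\psi=r/\|r\|$.
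2. Apply $U$ to further copies and postselect the middle register on $b$. Run Corollary 3.4 on the first register with accuracy $\tau/2$, obtaining $\chi$. Set
$$F=U^\dagger\big(|\chi\rangle\langle\chi|\otimes|b\rangle\langle b|\otimes\mathbb I\big)U.$$
3. Estimate $\|Fr\|^2$ to error $\tau/20$. Reject if the estimate is below $0.3\tau$.
4. Write $Fr/\|Fr\|=U^\dagger(\chi\otimes|b\rangle\otimes u)$. Estimate $\Gamma(u)$ to error $\zeta^2/8$. Accept if the estimate is at least $1-\zeta^2/4$.

Each attempt has a budget of $\mathrm{poly}(1/\tau,\log(1/\delta))$ heralded copies, and it rejects if they run out. $\mathsf{Find}$ makes $O(\tau^{-7}\log(2/\delta))$ attempts. It outputs the first accepted $F$, along with $U$, $b$ and $\chi$. If no attempt is accepted, it says "none". We take enough samples that all estimates are accurate, except with probability $\delta/2$.

*Soundness.* An accepted attempt has $\|Fr\|^2\ge\tau/4$ and $\Gamma(u)\ge1-3\zeta^2/8$. By Fact 2.2, $u$ has fidelity at least $1-\zeta^2/2$ with a stabilizer state $\phi_2$, so it is $\zeta$-close to $\phi_2$. Fix the phase of $\phi_2$ by a canonical preparation circuit, and put
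$$w=U^\dagger(\chi\otimes|b\rangle\otimes\phi_2).$$
This is a combination of $\mathrm{poly}(1/\tau)$ stabilizer states. Any unit vector in the range of $F$ that is $1/100$-close to $w$ has the form $U^\dagger(\chi\otimes|b\rangle\otimes u')$ with $|\langle u'|\phi_2\rangle|^2\ge0.99$. So $\mathsf{Read}$ can apply $U$ and recover $\phi_2$ by Lemma 2.5. Thus Definition 3.1(b) holds.

*Completeness.* Suppose that $|\langle\phi|r\rangle|^2\ge\tau$ for some stabilizer state $\phi$. Put $\mathcal F=\mathcal F_{\mathsf{Stab}}(\psi)$, so that $\|r\|^2\mathcal F\ge\tau$. In particular, $\|r\|^2\ge\tau$ and $\mathcal F\ge\tau$.

With probability at least $\tau^7/4$, the conclusion of Lemma 5.1 holds. In that case $\|v\|\ge\sqrt\tau$, and the postselected state in step 2 is $(2\vartheta/\sqrt\tau)$-close to $(v/\|v\|)\otimes\phi_2$. Corollary 3.4 uses $\mathrm{poly}(1/\tau,\log(1/\vartheta))$ copies. For large $C'$, its entire input is therefore within trace distance $0.1$ of exact copies of $v/\|v\|$. With probability $0.8$ it returns $\chi$ with
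$$|\langle\chi|v\rangle|^2\ge\mathcal F-\tau/2\ge\mathcal F/2.$$
Moreover, $F\psi$ is within $\vartheta$ of $\langle\chi|v\rangle\,U^\dagger(\chi\otimes|b\rangle\otimes\phi_2)$. Hence
$$\|Fr\|^2\ge(\sqrt{\tau/2}-\vartheta)^2\ge0.4\tau,$$
and $u$ is $O(\vartheta/\sqrt\tau)$-close to $\phi_2$. For large $C'$, Fact 2.2 gives $\Gamma(u)\ge1-\zeta^2/8$. So both tests pass when the estimates are accurate.

Every postselection in such a run succeeds with probability $\Omega(\tau)$, so a polynomial budget suffices. Each attempt thus produces an acceptable $F$ with probability $\Omega(\tau^7)$. Some attempt does so, except with probability $\delta/2$. $\square$

**Lemma 5.4.** *The stabilizer states, taken up to global phase, have frame order $8n$.*

*Proof.* The operator in (1) has the same norm as the Gram matrix $(\langle\phi|\phi'\rangle^s)_{\phi,\phi'}$. This norm is at most the largest absolute row sum. By Clifford symmetry, it suffices to consider the row of $|0^n\rangle$.

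A stabilizer state that is not orthogonal to $|0^n\rangle$ is supported on a linear subspace of some dimension $j$, and its overlap has modulus $2^{-j/2}$. There are at most $2^{nj}$ such subspaces. Each is the support of $2^{j(j+3)/2}\le2^{2nj}$ stabilizer states. For $s=8n$, the row sum is at most $\sum_{j\ge0}2^{3nj-4nj}\le2$. $\square$

*Proof of Theorem 1.1, items 1 and 2.* Apply Theorem 3.2 to the learner of Theorem 5.3, with $\delta$ a small multiple of $\tau$. This computes a stabilizer decomposition in polynomial time from $O(n/\tau)+\mathrm{poly}(1/\tau)$ copies. Taking $\tau=\varepsilon^4/(36\xi^2)$ gives item 1. Item 2 follows from Theorem 1.2 and Lemma 5.4. $\square$

#### 5.1.3 Lower bound

Let $\mathsf{Ph}_d$ be the class of states $\psi_g=2^{-n/2}\sum_x(-1)^{g(x)}|x\rangle$, where $g$ is an $\mathbb F_2$-polynomial of degree at most $d$. Since $\mathsf{Ph}_2\subseteq\mathsf{Stab}$, the case $d=2$ of the next lemma proves item 3 of Theorem 1.1.

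Like the lower bound in [AD26], it uses a packing. Here every term of the superposition carries an independent hard state, and these terms together have weight only $O(\varepsilon^2)$.

**Lemma 5.5.** *Fix $d\ge2$. If $\xi\ge2$, $\varepsilon\le2^{-d/2}/5$ and $\xi/\varepsilon\le2^{n/4}$, then learning $\mathsf{Ph}_d(\xi)$ to trace distance $\varepsilon$ requires $\Omega_d(n^{d-1}\xi^2/\varepsilon^4)$ copies.*

*Proof.* Put
$$m=\lfloor n/2\rfloor,\qquad a=3\cdot2^{d/2}\varepsilon\le0.6,\qquad t=\lfloor(\xi-1)^2/a^2\rfloor.$$
The hypotheses give $m\ge d+6$, $2\le t<2^{n-m}$ and $t=\Theta_d(\xi^2/\varepsilon^2)$.

Let $u_0,\dots,u_t$ be distinct Hadamard basis states on $n-m$ qubits. Let $\mathcal G$ be the set of homogeneous multilinear polynomials of degree $d$ in $m$ variables, so that $\log_2|\mathcal G|=\binom md$. For $\mathbf g\in\mathcal G^t$, define
$$\Psi_{\mathbf g}=\sqrt{1-a^2}\;u_0\otimes|+\rangle^{\otimes m}+\frac a{\sqrt t}\sum_{j=1}^tu_j\otimes\psi_{g_j}.$$
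Each term is a multiple of a state in $\mathsf{Ph}_d$. So $\Psi_{\mathbf g}$ has extent at most $1+a\sqrt t\le\xi$.

A greedy choice gives a set $\mathcal P\subseteq\mathcal G^t$ whose members pairwise differ in at least $t/2$ positions, with
$$|\mathcal P|\ge\frac{|\mathcal G|^t}{2^t|\mathcal G|^{t/2}},\qquad\text{so}\qquad\log_2|\mathcal P|=\Omega_d(tn^d).$$
A nonzero polynomial of degree at most $d$ equals one on at least a $2^{-d}$ fraction of inputs. Thus $\langle\psi_g|\psi_{g'}\rangle\le1-2^{1-d}$ for $g\ne g'$. Distinct members of $\mathcal P$ therefore satisfy
$$0\le\langle\Psi_{\mathbf g}|\Psi_{\mathbf g'}\rangle\le1-a^22^{-d}=1-9\varepsilon^2.$$
Their trace distance is at least $3\varepsilon$. So a tomography protocol identifies a uniformly random $\mathbf g\in\mathcal P$ with probability at least $2/3$.

The average one-copy state has weight $1-a^2$ on a fixed vector. Its entropy is thus at most $a^2(n+\log_2(e/a^2))=O(a^2n)$. By Holevo's bound and subadditivity of entropy, $N$ copies reveal $O(Na^2n)$ bits about $\mathbf g$. Fano's inequality now gives
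$$N=\Omega_d\big(tn^d/(a^2n)\big)=\Omega_d(n^{d-1}\xi^2/\varepsilon^4).\qquad\square$$

### 5.2 Learning states with low phase-state extent

**Corollary 5.6.** *For fixed $d\ge2$, states in $\mathsf{Ph}_d(\xi)$ can be learned to trace distance $\varepsilon$ from $O_d(n^{d-1}\xi^2\varepsilon^{-4}\log(2\xi/\varepsilon))$ copies. In the range of Lemma 5.5, this is optimal up to the logarithmic factor.*

*Proof.* We use the Reed–Muller weight bound of [ASW15]. It gives a constant $C_d$ such that, for each $j\ge1$, at most $2^{C_djn^{d-1}}$ polynomials $g$ of degree at most $d$ satisfy $|\mathbb E_x(-1)^{g(x)}|\ge2^{-j}$.

Take $s=\lceil C_dn^{d-1}\rceil+1$. Since $\langle\psi_g|\psi_{g'}\rangle=\mathbb E_x(-1)^{g(x)+g'(x)}$, every absolute row sum of the matrix $(\langle\psi_g|\psi_{g'}\rangle^s)$ is at most
$$\sum_{j\ge1}2^{j(s-1)}2^{-(j-1)s}=2^s.$$
So $\mathsf{Ph}_d$ has frame order $s$, and Theorem 1.2 applies. $\square$

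## References

- [ABDY23] S. Arunachalam, S. Bravyi, A. Dutt, T. J. Yoder. Optimal algorithms for learning quantum phase states. arXiv:2208.07851.
- [AD25] S. Arunachalam, A. Dutt. Learning stabilizer structure of quantum states. arXiv:2510.05890.
- [AD26] S. Arunachalam, A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.
- [ADGG26] S. Arunachalam, A. Dutt, S. Grewal, A. Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771.
- [ASW15] E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inf. Theory*, 2015.
- [BBC+19] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, M. Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. *Quantum*, 2019.
- [BCDG26] J. Briët, D. Castro-Silva, A. Dutt, T. Gur. Additive combinatorics and quantum information theory. arXiv:2612.18993.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
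- [CGGW26] D. Castro-Silva, A. Golovnev, T. Gur, J. Wolf. A quadratic Bogolyubov theorem and quantum worst-case to average-case reductions. arXiv:2612.09000.
- [CGYZ25] S. Chen, W. Gong, Q. Ye, Z. Zhang. Stabilizer bootstrapping: a recipe for efficient agnostic tomography and magic estimation. STOC 2025.
- [COPW26] S. Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
- [Dut26] A. Dutt. A note on tomography of states with low stabilizer rank. arXiv:2610.03658.
- [GIKL23] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates. arXiv:2305.13409.
- [GIKL24] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Improved stabilizer estimation via Bell difference sampling. STOC 2024.
- [GNW21] D. Gross, S. Nezami, M. Walter. Schur–Weyl duality for the Clifford group with applications. *Commun. Math. Phys.*, 2021.
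- [GSLW19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
- [HW12] A. W. Harrow, A. Winter. How many copies are needed for state discrimination? *IEEE Trans. Inf. Theory*, 2012.
- [OW16] R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
- [Pic11] P. Pickl. A simple derivation of mean field limits for quantum systems. *Lett. Math. Phys.*, 2011.
- [SL26] P. Sinha, B. Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819.
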